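\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}

\title{Long-run asymptotics of every order for transaction costs in smooth It\^o markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Mayerhofer's polynomial method for a small bid-ask spread $\varepsilon$ to every order and to stochastic investment opportunities, and we bound the loss of the resulting strategies. There is one risky asset with a non-degenerate frictionless target. The market coefficients and the target are bounded It\^o processes, as are all their iterated drifts and volatilities. The objectives are hedging, fund tracking, local mean-variance and log utility, and also power utility if the market is driven by an elliptic factor on a compact manifold. Keeping $n$ terms of the trading boundaries loses $O(\varepsilon^{(2n+2)/3})$ per unit time in the long run, and small trades of fixed size $\Delta$ add $O(\Delta^2)$. For analytic factors with compact range, and all objectives but power utility, a suitable truncation loses only $O(\exp(-c\varepsilon^{-1/3}))$. The series need not converge: for a Log contract with a stochastic risk premium it can diverge factorially.
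\end{abstract}

\section{Introduction}

\begin{quote}
{\it Divergent series are the invention of the devil.}
\begin{flushright}Niels Henrik Abel\footnote{A customary rendering of a remark in his letter to Holmboe of January 1826.}\end{flushright}
\end{quote}

An investor who pays a relative bid-ask spread $\varepsilon$ keeps her position in a band around the frictionless target. The width of the band is of order $\delta=\varepsilon^{1/3}$, and the friction costs her an amount of order $\delta^2$ per unit time. \citet{M} computes the band from a polynomial Ansatz for the residual value function. For levered funds, the Log contract, and power and log utility in the Black--Scholes model, he solves the free boundary problem to third order and obtains the boundaries to second order in $\delta$. He also shows that trades of size $\delta^2$ reproduce the transaction costs of continuous trading at leading order. That the matching of coefficients can be continued indefinitely is not proved there, nor is the loss of the approximate strategies bounded.

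Expansions of arbitrary order are known when the problem reduces to an ordinary differential equation. This covers constant coefficients \citep{GMS,GGMS,Choi,GM19}, where the series converge, and some special stochastic models also admit such a reduction \citep{LC,GM23}. For general stochastic investment opportunities, the rigorous results known to us concern the leading order. They include \citet{ST} and \citet{MS} for Markovian models, \citet{KL} for It\^o dynamics, and the lower bounds of \citet{CRT}; see also the formal analysis of \citet{KM}. \citet{Martin} derives a second-order displacement of the band in multifactor models, by scaling arguments and a reduction to one dimension. \citet{BS} expand in the time scale of volatility, for a fixed spread.

This paper carries the polynomial method to every order without such a reduction. There is one risky asset, and Assumption \ref{ass} is in force. It requires bounded, smooth coefficients and a non-degenerate target. For power utility it also requires an elliptic factor on a compact manifold; the other objectives need no Markov or ergodic structure.

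First, a single recursion yields all terms of the trading boundaries and of the long-run value (Theorem \ref{main}). The strategy that uses $n$ terms and trades of size $0\le\Delta\le c\delta$ falls short of the optimum over all admissible strategies by
\[
O(\delta^{2n+2}+\Delta^2)
\]
per unit time in the long run. Conversely, for the objectives other than power utility, nearly optimal strategies must stay near the computed band and trade near its ends.

Second, we determine how much precision truncation can guarantee when the factor is analytic with compact range, again excluding power utility. The $k$-th coefficient is at most $M^kk!$, and keeping about $c/\delta$ terms gives a loss $O(e^{-c/\delta})$ (Theorem \ref{exp}). The factorial cannot be removed: Theorem \ref{div} exhibits Log contracts whose series diverges for every $\varepsilon>0$.

Several tools are borrowed. The cubic that starts the recursion is classical, and \citet{KL} use it with It\^o processes as coefficients. Verification by approximate solutions follows \citet{JS}. The iteration on shrinking complex domains comes from averaging theory \citep{N}. Deducing generic divergence from a linearized problem is an idea of \citet{Il} and \citet{PM}.

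\subsection*{Program of Paper}
Section \ref{model} sets out the market and the objectives. Section \ref{method} constructs and verifies the expansion. Section \ref{examples} computes its first terms, and Section \ref{limits} treats exponential accuracy and divergence. Section \ref{disc} discusses the scope of the results.

\section{Materials and Methods}\label{model}

Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space with the usual conditions. Let $\I$ be the largest class of bounded, continuous, adapted processes on $[0,\infty)$ such that every $A\in\I$ satisfies
\[
dA=D_0A\,dt+DA\cdot dB,\qquad DA=(D_1A,\dots,D_dA),\qquad D_0A,\dots,D_dA\in\I .
\]
By It\^o's formula, a function of finitely many members of $\I$ belongs to $\I$ if it is smooth near the closure of their range. Examples are smooth functions of a diffusion with smooth coefficients and bounded range, such as the arctangent of an Ornstein--Uhlenbeck process. Non-Markovian examples are the averages $\int_0^tk(t-u)A_u\,du$, where $A\in\I$ and $k$ is smooth and integrable along with all its derivatives.

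The safe rate is $r$, the ask price follows $dS/S=(r+\mu)dt+\sigma\cdot dB$, and the bid price is $(1-\varepsilon)S$. A strategy is an adapted, right-continuous number of shares $\varphi$ of finite variation, with minimal decomposition $d\varphi=d\varphi^\uparrow-d\varphi^\downarrow$. The risky position is $Y=\varphi S$, and the safe position satisfies
\[
dX=rX\,dt-S\,d\varphi^\uparrow+(1-\varepsilon)S\,d\varphi^\downarrow .
\]
Wealth is $w=X+Y$ at the ask and $\tilde w=X+(1-\varepsilon)Y$ at the bid. The initial holdings are fixed constants with $w_{0-}=1$. In each problem the state has dynamics
\begin{equation}\label{state}
dx=b\,dt+a\cdot dB+dL-dU,
\end{equation}
where $L$ increases with purchases and $U$ with sales. We use two choices of state.

\emph{Position.} Put $x=\pi=Y$. Then $a=x\sigma$, $b=(r+\mu)x$, $dL=S\,d\varphi^\uparrow$ and $dU=S\,d\varphi^\downarrow$.

\emph{Proportion.} Suppose that the strategy is solvent, meaning that $w$, $\tilde w$ and their left limits are positive. Put $\pi=Y/w$, $\tilde\pi=(1-\varepsilon)Y/\tilde w$ and $q(p)=|\sigma|^2p^2/2-\mu p-r$. A sale lowers only $w$, and a purchase lowers only $\tilde w$. Hence
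\begin{equation}\label{logs}
-d\log w=q(\pi)dt-\pi\sigma\cdot dB+\varepsilon\,dU,\qquad
-d\log\tilde w=q(\tilde\pi)dt-\tilde\pi\sigma\cdot dB+\varepsilon\,dL
\end{equation}
for increasing processes $L,U$. Then $x=\varepsilon^{-1}\log(w/\tilde w)$ satisfies \eqref{state}, with
\[
\pi=\frac{1-e^{-\varepsilon x}}{\varepsilon},\quad
\tilde\pi=(1-\varepsilon)e^{\varepsilon x}\pi,\quad
a=\frac{\pi-\tilde\pi}{\varepsilon}\sigma=\pi(1-\pi)e^{\varepsilon x}\sigma,\quad
b=\frac{q(\tilde\pi)-q(\pi)}{\varepsilon}.
\]
These are entire functions of $(\varepsilon,x)$. Both $\pi$ and $\tilde\pi$ increase with $x$ and equal $x$ at $\varepsilon=0$, so expansions in $x$ convert directly into expansions in $\pi$. Conversely, a solution $(x,L,U)$ of \eqref{state} gives a solvent strategy through \eqref{logs} and $Y=(w-\tilde w)/\varepsilon$.

Fix $\gamma>0$ and put $\Gamma=\gamma|\sigma|^2$. Write $\E_0=\E$, and $\E_\kappa[\xi]=\kappa^{-1}\log\E[e^{\kappa\xi}]$ for $\kappa\neq0$.

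\begin{definition}\label{problems}
The cost of a strategy is
\[
J_T(\varphi)=\E_\kappa[K_T+\varepsilon x_T^+],\qquad K_T=\int_0^Tf\,dt+\int_0^T\ell\cdot dB+\varepsilon U_T,
\]
with one of the following specifications.
\begin{enumerate}
\item[I.] Position; $f=\frac\Gamma2(\pi-\theta)^2$ for a given target $\theta\in\I$; $\ell=0$ and $\kappa=0$.
\item[II.] Proportion; $f$, $\ell$ and $\kappa$ as in I.
\item[III.] Proportion; $f=q(\pi)$, $\ell=-\pi\sigma$ and $\kappa=\gamma-1\ne0$.
\end{enumerate}
A strategy is admissible if it is solvent (in II and III) and satisfies $\E\int_0^T|a|^2dt<\infty$ (in I and II). The infimum of $J_T$ over admissible strategies is $J_T^*$.
\end{definition}

The term $\varepsilon x_T^+$ is the cost of liquidation. Problem I with constant $\theta$ is the hedge of the Log contract, and Problem II with constant $\theta$ is the levered fund. Up to terms that do not depend on the strategy, Problem II with $\theta=\mu/\Gamma$ is the local mean-variance criterion, and for $\gamma=1$ it is log utility.\footnote{In Problem II a bulk sale is charged the loss in log wealth that it causes. For continuous strategies, $\varepsilon\,dU=\varepsilon\pi\,d\varphi^\downarrow/\varphi$, as in \citet{M}.} In Problem III, $-J_T$ is the logarithm of the certainty equivalent of liquidated wealth under power utility.

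For $v\in\I$ put, in Problem III,
\[
\vartheta[v]=\frac{\mu+\kappa\sigma\cdot Dv}{\Gamma},\qquad
\mathcal B[v]=D_0v+\frac\kappa2|Dv|^2-r-\frac\Gamma2\vartheta[v]^2 .
\]
In Problems I and II we always take $v=\bar v=0$, $\vartheta[v]=\theta$ and $\mathcal B[v]=0$. In all cases,
\begin{equation}\label{square}
f+D_0v+\frac\kappa2|\ell+Dv|^2=\mathcal B[v]+\frac\Gamma2(\pi-\vartheta[v])^2 .
\end{equation}

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] The processes $r,\mu,\sigma_1,\dots,\sigma_d$ belong to $\I$, and $|\sigma|$ is bounded away from zero.
\item[(b)] In Problem III they are smooth functions of a diffusion $Z$ on a compact connected manifold without boundary, possibly a point. This diffusion is driven by $B$ through smooth vector fields and has an elliptic generator. The frictionless Bellman equation $\mathcal B[\bar v]=\lambda_0$ holds for a constant $\lambda_0$ and a smooth function $\bar v$ of $Z$. The target is $\theta=\vartheta[\bar v]$.
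\item[(c)] With $a,b$ evaluated at $\varepsilon=0$ and $x=\theta$, put $\bar\rho=a-D\theta$ and $\bar\rho_0=b-D_0\theta$. Then $s=|\bar\rho|$ is bounded away from zero.
\end{enumerate}
\end{assumption}

For constant $\theta$, condition (c) says that $\theta\ne0$ in Problem I and $\theta\notin\{0,1\}$ otherwise. Throughout,
\[
\delta=\varepsilon^{1/3},\qquad h_0=\Big(\frac{3s^2}{4\Gamma}\Big)^{1/3},\qquad P_0(y)=\frac{2+3y-y^3}4,\qquad
\iota=\begin{cases}\varepsilon&\text{in I and II,}\\1&\text{in III.}\end{cases}
\]
Positive constants $c,C$ never depend on $\delta$, the horizon, the trade size or the strategy.

\section{Results}

\subsection{The Polynomial Method}\label{method}

We first show that an approximate polynomial solution of the Bellman equation yields a nearly optimal strategy. We then construct such solutions at every order.

\subsubsection{Trial Solutions}

Let $m,h,v\in\I$, with $h$ positive and bounded away from zero. Let $P$ be a polynomial in $y$, with coefficients in $\I$, such that
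\begin{equation}\label{bc}
P(-1)=0,\qquad P(1)=1,\qquad P'(\pm1)=0 .
\end{equation}
Extend $P$ from $[-1,1]$ by $0$ to the left and by $1$ to the right, and put $G(y)=\int_{-1}^yP$. Define the coordinate $y$ and the residual value $V$ by
\[
x=\chi(y):=\theta+\delta(m+hy),\qquad V=v+\delta^4hG(y).
\]
The band is $[\chi(-1),\chi(1)]$, and $\partial_xV=\varepsilon P$. Below, the operators $D_i$ act on coefficients at fixed $y$, and $a,b,f,\ell,\pi$ are evaluated at $x=\chi(y)$. Put
\[
\rho=a-D\chi,\qquad \rho_0=b-D_0\chi,\qquad \nu=\rho_0-\rho\cdot Dh/h .
\]
The product rule gives
\begin{equation}\label{y}
\delta h\,dy=\nu\,dt+\rho\cdot dB+dL-dU .
\end{equation}
By \eqref{bc}, $G$ is jointly $C^2$ in $y$ and the coefficients of $(P-P_0)/(1-y^2)^2$. It\^o's formula therefore yields
\begin{equation}\label{ito}
d(K+V)=\Big(H-\frac\kappa2|\Sigma|^2\Big)dt+\Sigma\cdot dB+\varepsilon P\,dL+\varepsilon(1-P)\,dU,
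\end{equation}
where $\Sigma=\ell+Dv+\delta^3P\rho+\delta^4D(hG)$ and
\begin{equation}\label{H}
H(y)=f+D_0v+\frac\kappa2|\Sigma|^2+\frac{\delta^2|\rho|^2}{2h}P'+\delta^3(\rho_0P+\rho\cdot DP)+\delta^4D_0(hG).
\end{equation}
Here and below, an integrand against $dL$ or $dU$ is averaged over the states crossed during a jump. The function $H$ is continuous in $y$.

\begin{definition}
The tuple $(m,h,P,v)$ is a trial solution with bound $M$, rate $\lambda\in\I$ and defect $\eta\in[0,\infty)$ if, for $|y|\le1$ and $0\le i\le d$,
\begin{gather*}
|m|+|h-h_0|+|P''-P_0''|\le M\delta,\qquad |Dv-D\bar v|\le M\delta^2,\\
|D_im|+|D_ih|+|DP|+|v|\le M,\qquad |H(y)-\lambda|\le\eta .
\end{gather*}
In Problem III the rate must be a constant.
\end{definition}

In the next three lemmas a trial solution is given and $\delta$ is small. All constants, including the threshold for $\delta$, depend only on the data and on $M$. In particular, they do not depend on the degree of $P$.

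\begin{lemma}\label{bounds}
For $|y|\le1$,
\begin{equation}\label{Pb}
\tfrac18(1+y)^2\le P\le(1+y)^2,\qquad \tfrac18(1-y)^2\le 1-P\le(1-y)^2 .
\end{equation}
Moreover, $0\le V-v\le\varepsilon x^++C\varepsilon$ everywhere, and
\begin{align}
H&\ge\lambda-\eta+c\delta^2\min\{(|y|-1)^+,1\}&&\text{for all }y,\label{Hlow}\\
H&\le\lambda+\eta+C\delta^2(|y|-1)^+&&\text{for }|y|\le2.\label{Hup}
\end{align}
\end{lemma}

\begin{proof}
We have $P_0=(1+y)^2(2-y)/4$ and $1-P_0(y)=P_0(-y)$. By \eqref{bc}, $|P-P_0|\le M\delta(1\pm y)^2/2$. This proves \eqref{Pb}. Hence $0\le P\le1$, which gives the bounds on $V-v$.

For $y\le-1$, $H$ equals the expression \eqref{square}. For $y\ge1$ we have $V=\varepsilon x+v^+$, with $v^+=v-\varepsilon\chi(1)+\delta^4hG(1)$, and so
\[
H=f+\varepsilon b+D_0v^++\frac\kappa2|\ell+\varepsilon a+Dv^+|^2 .
\]
In Problem III, $f+\varepsilon b=q(\tilde\pi)$ and $\ell+\varepsilon a=-\tilde\pi\sigma$. The last expression is then $\mathcal B[v^+]+\frac\Gamma2(\tilde\pi-\vartheta[v^+])^2$, and both $\vartheta[v]$ and $\vartheta[v^+]$ equal $\theta+O(\delta^2)$.

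In all three problems it follows that $\partial_xH=\Gamma(x-\theta)+O(\delta^2)$ outside the band, uniformly for bounded $x$. Since $x-\theta=\delta(m+hy)$, this derivative has the sign of $y$, and $c\delta^2\le|\partial_yH|\le C\delta^2$ for $1<|y|\le2$.

For large $|x|$, the formulas above show directly that $\partial_xH$ still has the sign of $y$, except in Problem II with $x>0$. There, $\pi\ge\max(1,\mu/|\sigma|^2)$ implies $\tilde\pi\ge\pi$, $q'(\tilde\pi)\ge q'(\pi)\ge0$ and $d\tilde\pi/d\pi=(1-\varepsilon)/(1-\varepsilon\pi)^2\ge1$. Thus $\varepsilon b=q(\tilde\pi)-q(\pi)$ increases with $x$, as does $f$. Integrating $\partial_yH$ from $\pm1$ gives \eqref{Hlow} and \eqref{Hup}.
\end{proof}

The \emph{band policy with trade size} $\Delta$ trades to $x=\theta$ at time zero. Afterwards it moves $x$ inwards by $\Delta$ whenever $x$ reaches an end of the band. For $\Delta=0$ it reflects $x$ at the ends, so that it is a control limit policy.

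\begin{lemma}\label{exist}
For $0\le\Delta\le c\delta$ the band policy exists and is admissible. If $\Delta>0$, its expected number of trades in $(0,T]$ is at most $C(T+\delta^2)/(\delta\Delta)$.
\end{lemma}

\begin{proof}
The coefficients of \eqref{y} are bounded and uniformly Lipschitz in $y\in[-1,1]$. The Skorokhod map on an interval is Lipschitz in the supremum norm \citep{KLRS}, so Picard iteration gives the reflected solution. For $\Delta>0$, solve \eqref{y} from one trade to the next. Each trade lowers $y^2$ by at least $\Delta/(\delta h)$, and the drift of $y^2$ is at most $C\delta^{-2}$. Apply It\^o's formula up to the earlier of $T$ and the $k$-th trade, and let $k\to\infty$. This proves the bound and shows that trades do not accumulate. The policy is admissible because $x$ is bounded.
\end{proof}

\begin{lemma}\label{verify}
\begin{enumerate}
\item[(a)] Every admissible strategy satisfies $J_T\ge\E\int_0^T\lambda\,dt-\eta T-C\iota$. In Problems I and II, one may add to the right side the expectation of
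\[
A_T=\int_0^T(H-\lambda+\eta)\,dt+\varepsilon\int_{[0,T]}P\,dL+\varepsilon\int_{[0,T]}(1-P)\,dU .
\]
\item[(b)] Let $0\le\omega\le\frac12$. Suppose that a strategy keeps $|y|\le1+\omega$ and that, after time zero, it buys only within $|y+1|\le\omega$ and sells only within $|y-1|\le\omega$. Then
\[
J_T\le\E\int_0^T\lambda\,dt+(\eta+C\delta^2\omega^2)T+C\iota .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{bounds}, $A\ge0$. By \eqref{ito},
\[
R_t:=K_t+V_t-V_{0-}-\int_0^t(\lambda-\eta)\,du=A_t+\int_0^t\Sigma\cdot dB-\frac\kappa2\int_0^t|\Sigma|^2du .
\]
The bounds on $V-v$ give $K_T+\varepsilon x_T^+\ge R_T+\int_0^T(\lambda-\eta)dt-C\iota$, whatever the initial state.

If $\kappa=0$, then $|\Sigma|\le C(1+|a|)$. The stochastic integral is a martingale by admissibility, and the claim follows.

If $\kappa\ne0$, then $e^{\kappa(R-A)}$ is a positive local martingale starting at one. For $\kappa<0$ this gives $\E e^{\kappa R_T}\le1$, that is, $\E_\kappa[R_T]\ge0$. For $\kappa>0$, add an amount $z>0$ to the initial cash and keep the same trades. The liquidation value is then bounded away from zero on $[0,T]$, so $R$ is bounded above. Localization and dominated convergence give $\E e^{\kappa R_T}\ge1$ for the enlarged portfolio. Its initial wealth is $1+z$, and its liquidation value exceeds the original one. The claim thus holds up to $\log(1+z)$. Let $z\downarrow0$.

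(b) Replace $V$ by $\widetilde V=V+\delta^4\psi(y)$, with the $C^2$ function
\[
\psi(y)=M_2\omega^2y^2-M_1\big((|y|-1)^+\big)^3 .
\]
By \eqref{y}, formula \eqref{ito} then holds with $P+\psi'/h$ in place of $P$, with $\widetilde\Sigma=\Sigma+\delta^3\psi'\rho/h$, and with
\[
\widetilde H=H+\frac{\delta^2|\rho|^2}{2h^2}\psi''+\frac{\delta^3}h(\nu+\kappa\Sigma\cdot\rho)\psi'+\frac{\kappa\delta^6|\rho|^2}{2h^2}(\psi')^2 .
\]
For $|y|\le2$, the quantities $\rho,\nu,\Sigma$ are bounded and $|\rho|\ge s/2$. Since $\psi''=2M_2\omega^2-6M_1(|y|-1)^+$, we can choose $M_1$ so that its contribution offsets the last term of \eqref{Hup}. Put $M_2=3M_1+\sup h$. For $|y|\le1+\omega$ we have $|\psi'|\le C\omega^2$, and therefore $\widetilde H\le\lambda+\eta+C\delta^2\omega^2$.

For $|y-1|\le\omega$, \eqref{Pb} gives $\psi'/h\ge\omega^2\ge1-P$. Likewise, $P+\psi'/h\le0$ for $|y+1|\le\omega$. Both trading terms are thus nonpositive after time zero. Finally, $K_0$, $\widetilde V$ and $\varepsilon x^+$ are bounded by $C\iota$. Hence
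\[
K_T+\varepsilon x_T^+\le\int_0^T(\lambda+\eta+C\delta^2\omega^2)\,dt+C\iota+\int_0^T\widetilde\Sigma\cdot dB-\frac\kappa2\int_0^T|\widetilde\Sigma|^2dt .
\]
As $\widetilde\Sigma$ is bounded, applying $\E_\kappa$ proves the claim.
\end{proof}

\subsubsection{The Recursion}

We now regard $m,h,P$ and $v=\bar v+\delta^2\hat v$ as formal power series in $\delta$, with $\varepsilon=\delta^3$. A subscript $k$ denotes the coefficient of $\delta^k$, and $h$ starts with $h_0$. Expanding $a,b,f,\ell$ at $(\varepsilon,x)=(0,\theta)$ turns \eqref{H} into a formal series whose coefficients are polynomials in $y$ over $\I$.

It is convenient to combine $m$, $h$ and $P$ in the single unknown
\begin{equation}\label{W}
W(y)=P''(y)+\frac{3h^2}{2h_0^3}(m+hy).
\end{equation}
Given $P(-1)=P'(-1)=0$, the remaining conditions in \eqref{bc} are equivalent to $\int_{-1}^1P''=0$ and $\int_{-1}^1yP''=-1$. That is,
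\begin{equation}\label{inv}
h=h_0\Big(1+\int_{-1}^1yW\,dy\Big)^{1/3},\qquad m=\frac{h_0^3}{3h^2}\int_{-1}^1W\,dy .
\end{equation}
Thus any series $W=O(\delta)$ determines $h$ and $m$, and then $P$ by integrating \eqref{W} twice from $-1$. All four boundary conditions hold automatically. The choice $W=0$ gives $(m,h,P)=(0,h_0,P_0)$.

\begin{lemma}\label{rec}
There are series $m,h,P,v$ satisfying \eqref{bc}, with leading terms $0,h_0,P_0,\bar v$ and $\deg P_k\le k+3$, for which $H=\sum_k\lambda_k\delta^k$ does not depend on $y$. In Problem III the $\lambda_k$ are constants.

For $N\ge1$ and small $\delta$, truncating $m,h,P,\hat v$ modulo $\delta^N$ gives a trial solution with rate $\sum_{k\le N+1}\lambda_k\delta^k$, defect $O(\delta^{N+2})$ and a bound independent of $\delta$.
\end{lemma}

\begin{proof}
We have $\pi-\vartheta[v]=\delta(m+hy)+O(\delta^2)$ and $\rho=\bar\rho+O(\delta)$. By \eqref{square} and \eqref{H},
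\[
H=\mathcal B[v]+\delta^2\Big(\frac\Gamma2(m+hy)^2+\frac{s^2}{2h}P'\Big)+O(\delta^3).
\]
Since $2\Gamma/s^2=3/(2h_0^3)$, it follows that
\begin{equation}\label{fix}
\frac{2h}{s^2\delta^2}\,\partial_yH=W-\delta\mathcal R ,
\end{equation}
where $\mathcal R$ is built from $m,h,1/h,P,\hat v$ and their derivatives, without negative powers of $\delta$. Thus $\mathcal R$ modulo $\delta^k$ depends only on $W$ and $\hat v$ modulo $\delta^k$. The equation $\partial_yH=0$ becomes the explicit recursion
\[
W_0=0,\qquad W_k=\mathcal R_{k-1}.
\]
Once it is solved,
\begin{equation}\label{rate}
H=H(-1)=\mathcal B[v]+\frac\Gamma2\big(\pi|_{x=\chi(-1)}-\vartheta[v]\big)^2 .
\end{equation}
This settles Problems I and II, where $v=0$.

In Problem III, suppose that $W_0,\dots,W_{k-1}$ and $v_2,\dots,v_k$ are known and depend smoothly on $Z$. The bracket in \eqref{rate} has no constant term. Hence the coefficient of $\delta^{k+1}$ in \eqref{rate} is $\mathcal Av_{k+1}+g$, where $g$ is a known smooth function of $Z$ and
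\[
\mathcal A=D_0+\kappa(D\bar v-\theta\sigma)\cdot D
\]
is the linearization of $\mathcal B$ at $\bar v$. This operator is elliptic, has no zeroth-order term, and acts on a compact connected manifold. By the Fredholm alternative, $\mathcal Av_{k+1}+g=\lambda_{k+1}$ has a smooth solution when $\lambda_{k+1}$ is the mean of $g$ under the invariant probability of $\mathcal A$. Then $W_k=\mathcal R_{k-1}$ is known, and the induction continues.

For the degrees, call a series \emph{graded} if its $j$-th coefficient has degree at most $j$ for every $j$. Sums, products and the $D_i$ preserve this property. Suppose that $\deg P_j\le j+3$ for $j<k$, and discard the later terms of $P$, which do not affect $\mathcal R_{k-1}$. Then $\chi$, $\delta^2P'$, $\delta^3P$ and $\delta^4G$ are graded, and so is $H$. By \eqref{fix}, $\deg\mathcal R_{k-1}\le k+1$, whence $\deg P_k\le k+3$.

Truncation preserves \eqref{bc}, and \eqref{fix} gives $\partial_yH=O(\delta^{N+2})$. Truncation changes $v$ by $O(\delta^{N+2})$ and $\chi(-1)$ by $O(\delta^{N+1})$, so it changes \eqref{rate} by $O(\delta^{N+2})$. After truncation, $H$ is a smooth function of $\delta$, $y\in[-1,1]$ and finitely many bounded processes, with denominators bounded away from zero. Taylor's theorem makes these formal estimates uniform. The other bounds required of a trial solution hold because all coefficients lie in $\I$.
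\end{proof}

\subsubsection{Optimality at Every Order}

With the series of Lemma \ref{rec}, put
\[
x_{\pm,k}=m_{k-1}\pm h_{k-1},\qquad x_\pm^{(n)}=\theta+\sum_{k=1}^nx_{\pm,k}\,\delta^k .
\]
Let $\varphi^{n,\Delta}$ be the band policy for $[x_-^{(n)},x_+^{(n)}]$ with trade size $\Delta$.

To compare an arbitrary strategy with this band, fix the tolerance
\[
t_n=\big(1+\|h_0\|_\infty+\max\nolimits_\pm\|x_{\pm,n+1}\|_\infty\big)\delta^{n+1}.
\]
Let $\mathrm{Dev}^n_T(\varphi)$ be the expectation of
\[
\int_0^T1_{\{x\notin[x_-^{(n)}-t_n,\,x_+^{(n)}+t_n]\}}\,dt+\int_{[0,T]}1_{\{x>x_-^{(n)}+t_n\}}\,dL+\int_{[0,T]}1_{\{x<x_+^{(n)}-t_n\}}\,dU .
\]
It adds the time spent outside the band, the volume bought above its lower end and the volume sold below its upper end, each beyond the tolerance.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and fix $n\ge1$. There are $c,C>0$ such that, for all sufficiently small $\delta$ and all $T>0$, the following hold.
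\begin{enumerate}
\item[(i)] (Value) In Problems I--III,
\[
\Big|J_T^*-\sum_{k=0}^n\delta^k\,\E\int_0^T\lambda_k\,dt\Big|\le C(\delta^{n+1}T+\iota).
\]
\item[(ii)] (Strategy) In Problems I--III, for $0\le\Delta\le c\delta$,
\[
J_T(\varphi^{n,\Delta})-J_T^*\le C\big((\delta^{2n+2}+\Delta^2)T+\iota\big).
\]
If $\Delta>0$, the expected number of trades in $(0,T]$ is at most $C(T+\delta^2)/(\delta\Delta)$.
\item[(iii)] (Necessity of the boundaries) In Problems I and II, fix also $j\ge1$, and let $C$ and the threshold for $\delta$ depend on $j$. Every admissible strategy satisfies
\[
\mathrm{Dev}^n_T(\varphi)\le C\delta^{-2n-3}\big(J_T(\varphi)-J_T^*+\varepsilon\big)+C\delta^jT .
\]
In particular, $J_T(\varphi)-J_T^*=o(T)$ implies $\limsup_{T\to\infty}\mathrm{Dev}^n_T(\varphi)/T\le C\delta^j$.
\end{enumerate}
\end{theorem}

\begin{proof}
The trial solution of order $N$ in Lemma \ref{rec} has the band $[x_-^{(N)},x_+^{(N)}]$. Apply Lemma \ref{verify}(a) to all strategies, and Lemma \ref{verify}(b) with $\omega=0$ to $\varphi^{N,0}$. This gives
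\begin{equation}\label{value}
\Big|J_T^*-\sum_{k\le N+1}\delta^k\,\E\int_0^T\lambda_k\,dt\Big|\le C(\delta^{N+2}T+\iota).
\end{equation}
Taking $N=n$ proves (i).

For (ii), take $N=2n$. In the coordinate $y$ of this trial solution, the boundaries $x_\pm^{(n)}$ lie at $\pm1+O(\delta^n)$. Thus Lemma \ref{verify}(b) applies to $\varphi^{n,\Delta}$ with $\omega=C(\delta^n+\Delta/\delta)$, which is at most $\frac12$ for small $c$ and $\delta$. Together with \eqref{value}, this bounds the loss. Lemma \ref{exist} bounds the number of trades.

For (iii), take $N=2n+1+j$. For small $\delta$ we have $|x_\pm^{(N)}-x_\pm^{(n)}|+h\delta^{n+1}\le t_n$. The three events in $\mathrm{Dev}^n_T$ therefore imply $|y|>1+\delta^n$, $y>-1+\delta^n$ and $y<1-\delta^n$, respectively. By \eqref{Hlow} and \eqref{Pb}, $\E[A_T]\ge c\delta^{2n+3}\,\mathrm{Dev}^n_T(\varphi)$. By Lemma \ref{verify}(a) and \eqref{value}, $\E[A_T]\le J_T(\varphi)-J_T^*+C(\delta^{N+2}T+\varepsilon)$. Combining the two bounds proves (iii).
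\end{proof}

\subsection{The First Terms}\label{examples}

\subsubsection{Second Order}
By \eqref{rate}, $\lambda_1=0$, and $\lambda_2=\Gamma h_0^2/2$ in Problems I and II. Put $\varpi=\bar\rho_0+\kappa(D\bar v-\theta\sigma)\cdot\bar\rho$. The first step of the recursion is
\[
W_1=\frac{3\kappa\sigma\cdot Dv_2}{2\Gamma h_0}-\frac{2h_0\varpi}{s^2}P_0'-\frac{2\bar\rho\cdot(h_0\partial_xa-Dh_0)}{s^2}(yP_0')',
\]
with $\partial_xa$ evaluated at $(0,\theta)$. This polynomial is even, so \eqref{inv} gives $h_1=0$ and
\begin{equation}\label{second}
x_{\pm,1}=\pm h_0,\qquad x_{+,2}=x_{-,2}=\frac{\kappa\sigma\cdot Dv_2}{\Gamma}-\frac{\varpi}{2\Gamma h_0}.
\end{equation}
Hence the equality of the two second-order coefficients, observed in the examples of \citet{M}, holds throughout our setting. For constant coefficients, \eqref{second} recovers his formulas: $\varpi=(r+\mu)\theta$ for the Log contract, $\varpi=|\sigma|^2\theta^2(\theta-1)$ for the levered fund with $\mu=0$, and $\varpi=0$ for power utility. For $\kappa=0$, it is the counterpart of the displacement found by \citet{Martin}.

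\subsubsection{The Log Contract at Third Order}
Consider Problem I with $\theta=1$, so that $h_0=(3/(4\gamma))^{1/3}$. Put $\beta=(r+\mu)/|\sigma|^2$ and $\mathcal S=|\sigma|^{-2}\sigma\cdot D$. After division by $\delta^2|\sigma|^2$, the equation $H(y)=H(-1)$ reads, modulo $\delta^3$,
\[
\frac{\chi^2-2\delta^2\mathcal Sm_1}{2h}P'=\frac\gamma2h^2(1-y^2)-\gamma mh(1+y)-\delta\beta\chi P-\delta^2\mathcal SP_1 .
\]
At $y=1$ it gives $2\gamma mh=-\delta\beta(1+\delta h_0)$. At first order it gives $P_1=h_0(\beta+3)(1-y^2)^2/8$. At second order, the condition $\int_{-1}^1P_2'=0$ becomes
\[
\frac{3h_2}{h_0^3}+\frac35+2\beta-\frac4{15}\beta^2-\frac85\mathcal S\beta=0 .
\]
Therefore
\[
x_\pm^{(3)}=1\pm h_0\varepsilon^{1/3}-\frac{\beta}{2\gamma h_0}\varepsilon^{2/3}+\Big(-\frac\beta{2\gamma}\pm\frac{4\beta^2-30\beta-9+24\,\mathcal S\beta}{60\gamma}\Big)\varepsilon .
\]
The band widens when $\beta$ is positively correlated with returns. By Theorem \ref{main}, its long-run loss is $O(\varepsilon^{8/3})$.

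\subsection{Limits of Precision}\label{limits}

\subsubsection{Exponential Accuracy}

We call the data \emph{analytic} if the following hold. A factor $Z$ takes values in a compact set $\mathcal Z\subset\mathbb R^p$ and satisfies $dZ=\alpha_0(Z)dt+\sum_i\alpha_i(Z)dB^i$. The processes $r,\mu,\sigma,\theta$ are functions of $Z$. These functions and the $\alpha_i$ are real-analytic near $\mathcal Z$, and $|\sigma|$ and $s$ are positive on $\mathcal Z$. No ellipticity is needed.

On functions of $Z$, the $D_i$ act as differential operators with analytic coefficients, of order two for $i=0$ and of order one otherwise. Let $\Omega_R\subset\mathbb C^p$ be the open $R$-neighbourhood of $\mathcal Z$ in the maximum norm.

\begin{theorem}\label{exp}
Consider Problem I or II with analytic data. There are $M,R,c,C>0$ such that every $x_{\pm,k}$ extends holomorphically to $\Omega_R$, with $|x_{\pm,k}|\le M^kk!$. For small $\delta$, $n=\lfloor c/\delta\rfloor$ and all $T>0$,
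\[
J_T(\varphi^{n,0})-J_T^*\le C\big(e^{-c/\delta}T+\varepsilon\big).
\]
\end{theorem}

\begin{proof}
Choose $R\le1$ so that the data, $D_i\theta$, $h_0^{\pm1}$ and $s^{-2}$ are bounded and holomorphic on $\Omega_{2R}$. Squared norms are extended as sums of squares.

\emph{One step of the recursion.} Let $W$ be holomorphic with $|W|\le\frac12$ on $\Omega_{R'}\times\{|y|<2\}$, where $R<R'\le2R$. By \eqref{W} and \eqref{inv}, the functions $m,h,1/h,P,P',P''$ are bounded there by a constant independent of $W$ and $R'$. Since $\kappa=0$, equation \eqref{fix} reads
\[
W-\delta\mathcal R=\frac{2h}{s^2}\Big\{\frac h\delta\,\partial_xf+\partial_y\Big(\frac{\rho\cdot\rho}{2h}P'+\delta\rho_0P+\delta\rho\cdot DP\Big)+\delta^2D_0(hP)\Big\}.
\]
Let $0<u\le R$, and let $\delta$ be complex with $|\delta|\le u$. On $\Omega_{R'-u}$, Cauchy's estimates bound first and second derivatives in the factor by $C/u$ and $C/u^2$. Thus each of
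\[
\rho-\bar\rho,\quad\partial_y\rho,\quad\delta\rho_0,\quad\delta\partial_y\rho_0,\quad\delta DP,\quad\delta DP',\quad\delta^2D_0(hP)
\]
is $O(|\delta|/u)$. Also $\partial_xf/\delta=\Gamma(m+hy)+O(|\delta|^2)$. Consequently, for some $C_1\ge1$,
\begin{equation}\label{step}
|\delta\mathcal R|\le C_1|\delta|/u\qquad\text{on }\Omega_{R'-u}\times\{|y|<2\}.
\end{equation}

\emph{Growth of the coefficients.} Fix $k\ge1$. Starting from $W=0$ on $\Omega_{2R}$, apply the map $W\mapsto\delta\mathcal R$ exactly $k$ times, with $u=R/k$ and $|\delta|<R/(2C_1k)$. By \eqref{step}, each iterate is bounded by $\frac12$. The last one is defined over $\Omega_R$, is holomorphic in $\delta$, and agrees with the formal solution modulo $\delta^{k+1}$. Cauchy's estimate in $\delta$, applied to the corresponding $m,h,P''$, gives
\[
|m_k|+|h_k|+|P_k''|\le(C_2k)^k\qquad\text{on }\Omega_R\times\{|y|<2\},
\]
with $C_2$ independent of $k$. As $k^k\le e^kk!$, the first claim follows.

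\emph{Truncation.} Truncate $m,h,P$ modulo $\delta^n$. Let $|\delta|\le\delta_n:=1/(C_3n)$, where $C_3\ge2C_2$. Then
\[
|m|+|h-h_0|+|P''-P_0''|\le\sum_{1\le k<n}(C_2k|\delta|)^k\le C_2|\delta|\sum_{k\ge1}k2^{1-k}=4C_2|\delta| .
\]
Fix $C_3$ so large that $|h|\ge h_0/2$ on $\mathcal Z$. By Cauchy's estimates with the fixed radius $R$, the derivatives in \eqref{H} are bounded on $\mathcal Z\times[-1,1]$, uniformly in $n$. Hence $H(y)-H(-1)$ is holomorphic in $|\delta|<\delta_n$ and bounded by a constant $C$ independent of $n$. By Lemma \ref{rec} it vanishes to order $n+2$ at $\delta=0$. The Schwarz lemma bounds it by $C(|\delta|/\delta_n)^{n+2}$.

Now take $c=1/(eC_3)$ and $n=\lfloor c/\delta\rfloor$, so that $\delta/\delta_n\le1/e$. We obtain a trial solution with rate $H(-1)$, defect $Ce^{-c/\delta}$ and a bound independent of $n$ and $\delta$. Lemma \ref{verify}, with $\omega=0$, completes the proof.
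\end{proof}

\subsubsection{Divergence}

For constant coefficients, the preceding proof needs no shrinking of domains and gives the known convergence. With a random factor, the factorial growth does occur. We use a standard fact from potential theory.

\begin{lemma}\label{pot}
Let $g_k$ be holomorphic on an open rectangle $O\subset\mathbb C$, with $|g_k|\le M^k$. If $|g_k|^{1/k}\to0$ on a subset of $O\cap\mathbb R$ of positive Lebesgue measure, then $|g_k|^{1/k}\to0$ locally uniformly on $O$.
\end{lemma}

\begin{proof}
By Egorov's theorem, the convergence is uniform on a compact set $E\subset O\cap\mathbb R$ of positive length. Such a set is not polar. Its harmonic measure in $O\setminus E$ is therefore at least some $\alpha>0$ on the boundary of any given rectangle $O'$ with $E\subset O'\Subset O$. On that boundary, the two-constants theorem \citep[Section 4.3]{R} gives $|g_k|^{1/k}\le M^{1-\alpha}\sup_E|g_k|^{\alpha/k}$. The maximum principle extends this bound to $O'$.
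\end{proof}

\begin{theorem}\label{div}
Consider Problem I with $d=2$, $r=0$, $\sigma=(1,0)$, $\theta=1$, $\gamma=3/4$ and
\[
\mu_t=\tau\,\Pi(B^2_t),\qquad\Pi(z)=\frac3{5-4\cos z},
\]
where $B^2$ is the second component of $B$. For Lebesgue-almost every $\tau\in\mathbb R$ and every $t>0$, almost surely,
\[
\limsup_{k\to\infty}\big(|x_{+,k}(t)|/k!\big)^{1/k}>0 .
\]
In particular, the series for the selling boundary then diverges for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Fix $\tau_0>0$. Apply the coefficient bound of Theorem \ref{exp} to the factor $(\cos B^2,\sin B^2,\tau)$, with $\mathcal Z$ the product of the unit circle and $[-\tau_0,\tau_0]$. The coefficients are functions $x_{+,k}(\tau,z)$, periodic in $z$ and evaluated at $z=B^2_t$. For $k\ge1$, the functions
\[
g_k=x_{+,k+2}/k!
\]
are holomorphic on a fixed product of rectangles around $[-\tau_0,\tau_0]\times[0,2\pi]$, and $|g_k|\le M^k$ for some $M$.

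\emph{Linearization in $\tau$.} Here $h_0=1$. Put $\xi=(x-1)/\delta$, $\xi_\pm=m\pm h$ and $p(\xi)=P((\xi-m)/h)$, a formal series with polynomial coefficients. In the variables $(x,z)$ we have $H=f+\mu xV_x+\frac12x^2V_{xx}+\frac12V_{zz}$ and $V_x=\delta^3p$. With primes for derivatives in $\xi$, the equation $\partial_xH=0$ becomes
\begin{gather*}
\tfrac32\xi+\big((1+\delta\xi)^2p'\big)'+2\delta\tau\Pi(z)\big((1+\delta\xi)p\big)'+\delta^2p_{zz}=0,\\
p(\xi_-)=0,\qquad p(\xi_+)=1,\qquad p'(\xi_\pm)=0 .
\end{gather*}
At $\tau=0$ the data are constant, so the solution $(p^0,\xi^0_\pm)$ does not depend on $z$. Differentiate in $\tau$ at zero and take the $j$-th Fourier coefficient in $z$. Since $\Pi(z)=\sum_j2^{-|j|}e^{ijz}$, the coefficients of $\partial_\tau p$ and $\partial_\tau\xi_+$ are $2^{-|j|}\delta Q$ and $2^{-|j|}\delta\zeta$, where, with $\omega=j\delta$,
\begin{equation}\label{lin}
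\big((1+\delta\xi)^2Q'\big)'-\omega^2Q=-2\big((1+\delta\xi)p^0\big)',\quad Q(\xi^0_\pm)=0,\quad\zeta=-\frac{Q'(\xi_+^0)}{(p^0)''(\xi^0_+)}.
\end{equation}
At each order, \eqref{lin} prescribes the second derivative of a polynomial and its values at $\pm1$. It therefore has a unique formal solution, both when $\omega=j\delta$ and when $\delta,\omega$ are independent variables. Write $\zeta=\sum\zeta_{i,l}\delta^i\omega^l$ in the latter case. The $j$-th Fourier coefficient $\hat g_k(\tau,j)$ of $g_k$ then satisfies
\[
\partial_\tau\hat g_k(0,j)=\frac{2^{-|j|}}{k!}\sum_{l=0}^k\zeta_{k-l,l}\,j^l .
\]
A $k$-th finite difference isolates the top coefficient:
\begin{equation}\label{Phi}
\Phi_k(\tau):=\sum_{j=0}^k(-1)^{k-j}\binom kj2^j\,\hat g_k(\tau,j)\qquad\text{satisfies}\qquad\Phi_k'(0)=\zeta_{0,k}.
\end{equation}

\emph{The top coefficients.} At $\delta=0$, \eqref{lin} reads $Q''-\omega^2Q=-\frac32(1-\xi^2)$, with $Q(\pm1)=0$ and $\zeta=\frac23Q'(1)$. The solution is even. Multiplying by $\cosh\omega\xi$ and integrating over $[-1,1]$ gives $2Q'(1)\cosh\omega=-6(\omega\cosh\omega-\sinh\omega)/\omega^3$. Hence
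\[
\sum_k\zeta_{0,k}\,\omega^k=-\frac{2(\omega-\tanh\omega)}{\omega^3}.
\]
The poles nearest to the origin are $\pm i\pi/2$, so $\limsup_k|\zeta_{0,k}|^{1/k}=2/\pi$.

\emph{Return to the nonlinear problem.} Suppose that $|g_k|^{1/k}\to0$ on a subset of $[-\tau_0,\tau_0]\times[0,2\pi]$ of positive measure. By Fubini's theorem and Lemma \ref{pot}, $\sup_{z\in[0,2\pi]}|g_k(\tau,z)|^{1/k}\to0$ for a set of $\tau$ of positive measure. Since $|\Phi_k(\tau)|\le3^k\sup_{z\in[0,2\pi]}|g_k(\tau,z)|$, Lemma \ref{pot} applies to $\Phi_k$ as well. Cauchy's estimate then gives $|\Phi_k'(0)|^{1/k}\to0$, which contradicts \eqref{Phi}.

Thus $\limsup_k|g_k|^{1/k}>0$ for almost every $(\tau,z)$. As $\tau_0$ is arbitrary and $B^2_t$ has a density, the theorem follows.
\end{proof}

\section{Discussion}\label{disc}

Under Assumption \ref{ass}, the polynomial Ansatz can be continued indefinitely. Each order adds at most one to the degree, and the two moments in \eqref{inv} correct the centre and the width of the band. In Problems I and II the recursion is local. The trading boundaries depend, to every order, only on the current values of the data and of their iterated drifts and volatilities. Power utility adds one linear Poisson equation per order.

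The loss is quadratic in the error of the boundaries and in the trade size. The leading-order band loses $O(\varepsilon^{4/3})$ per unit time, also when it is implemented with the trades of size $\varepsilon^{2/3}$ proposed by \citet{M}. The second-order band loses $O(\varepsilon^2)$ with trades of size $\varepsilon$. In general, $O(\varepsilon^{-(n+2)/3})$ trades per unit time suffice for a loss $O(\varepsilon^{(2n+2)/3})$. This attaches a welfare bound to each step of his scaling law for trade size and frequency. It complements the convergence of impulse strategies to reflected ones, proved for constant coefficients by \citet{CIL}.

Some restrictions remain. On a fixed horizon, the additive term $\iota$ hides the higher orders, so these are long-run results. We do not treat unbounded coefficients, which \citet{KL} allow at leading order. Nor do we treat degenerate targets, several risky assets, or the risk-neutral problem of \citet{M}, whose band does not shrink as $\varepsilon\downarrow0$. Finally, Theorem \ref{div} shows that the factorial bound on the coefficients is sharp; it does not give a lower bound on the loss in Theorem \ref{exp}.

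\end{document}
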